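# A short proof of the asymptotic normality of the local maximum likelihood estimator in analytic models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives a short proof of Theorem 3.3 in Chapter 4 of Skovgaard (1990). The theorem concerns a sequence of analytic models whose indices at a fixed point tend to zero. It states that the local maximum likelihood estimator is unique with limiting probability one, asymptotically linear in the score, and asymptotically normal. The observations need not be independent, and the information need not tend to infinity. Section 2 contains the setup and one inequality for the second differential of the log-likelihood function. The theorem is deduced in Section 3. A reference such as S(3.8) is to a formula in Skovgaard's chapter.

The result is Skovgaard's, and the interest here lies in how little is needed to prove it. His proof, the only one I know, starts from a random variable that majorizes all the centred log-likelihood differentials and has exponential moments bounded uniformly along the sequence. These facts, S(2.12)–S(2.14), are imported from an earlier chapter. A tightness lemma follows, and then three remainder estimates, for the log-likelihood function and for its first two differentials. An auxiliary sequence of radii links the estimates.

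Two observations remove most of this work. First, the estimate for the second differential is enough by itself, provided that its dependence on the distance from the true parameter is retained. Second, this estimate requires only the means and variances of the Taylor coefficients, and these can be read off from the definition of the index. Markov's inequality then takes the place of the uniform exponential bound.

The proof starts from the definitions and uses no lemma from the monograph. Apart from calculus, it needs the identity theorem for analytic functions and Lévy's continuity theorem. It gives uniqueness on the same neighbourhoods as the original proof, and it adds a rate of convergence. Higher order expansions and the global maximum likelihood estimator will not be considered.

## 2 Analytic models and the second differential

We begin by fixing the notation. For each $n\in\mathbb N$, let $f^{(n)}(y;\beta)$, $\beta\in B\subseteq V$, be a family of probability densities on some measure space, where $V$ is a real vector space of dimension $p<\infty$. Probabilities, expectations, standard deviations (sd) and cumulants refer to a fixed point $\beta_0\in\operatorname{int}(B)$. The dependence on $n$ is often suppressed. We write
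$$D_k=D^k\log f^{(n)}(Y;\beta_0),\qquad \|v\|_n^2=I^{(n)}(v^2)=\operatorname{var}D_1(v),$$
where $v^k$ stands for $k$ copies of the argument $v$. The following definition restates two notions from Chapter 2 of the monograph in the form in which they will be used.

**Definition 2.1.** *A model is analytic at $\beta_0$ if the following hold for some open neighbourhood $U\subseteq B$ of that point.*

*(i) The distributions with $\beta\in U$ are mutually absolutely continuous, and $f(y;\cdot)$ is analytic on $U$ for almost all $y$.*

*(ii) There are a norm on $V$, a constant $b$, and a random variable $M\ge 0$ with $\mathrm E\,e^{sM}<\infty$ for some $s>0$, such that $|D_k(v^k)|\le k!\,M\,b^{k-1}\|v\|^k$ for all $k$ and $v$.*

*The index $\lambda=\lambda^{(n)}$ is the smallest $\lambda\in[0,\infty]$ such that*
$$\left|\operatorname{cum}\{D_{k_1}(v_1^{k_1}),\dots,D_{k_m}(v_m^{k_m})\}\right|\le (m-1)!\,\lambda^{k_1+\dots+k_m-2}\prod_{j=1}^m k_j!\,\|v_j\|_n^{k_j} \tag{2.1}$$
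*for all $m\ge2$, $k_j\ge1$ and $v_j\in V$, where $\lambda^0=1$.*

No uniformity in $n$ is assumed in (ii), which serves only to justify expansions within a single model.

**Conditions 2.2.** These carry the same letters as in the source.

*(B) $\lambda^{(n)}\to0$ as $n\to\infty$.*

*(C) The $n$th model is analytic in a neighbourhood $U^{(n)}$ of $\beta_0$, and*
$$d_n=\inf\{\|\beta-\beta_0\|_n:\beta\in V\setminus U^{(n)}\}\to\infty .$$

*(D) $I^{(n)}$ is positive definite for all large $n$.*

With $\rho=\rho_n=2e\sqrt p\,\lambda^{(n)}$ and $1/0=\infty$, put
$$B_n(\delta)=\{\beta\in U^{(n)}:\|\beta-\beta_0\|_n<\delta/\rho_n\},$$
and let $\overline B_n(\delta)$ be the corresponding set with $\le$ in place of $<$.

From now on $n$ is so large that $\lambda$ is finite and $I^{(n)}$ is positive definite. We express $t=\beta-\beta_0$ in a basis that is orthonormal for $I^{(n)}$. Then $\|t\|_n$ is the Euclidean length $|t|$, and both $D_1$ and $(I^{(n)})^{-1}D_1$ are represented by a random vector $Z\in\mathbb R^p$ with variance matrix $\mathrm{Id}$. The Taylor series of the log-likelihood ratio is
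$$L(t)=\sum_{k\ge1}A_k(t^k),\qquad A_k=D_k/k!,\qquad A_1(t)=Z\cdot t .$$

Lemma 2.4 will show that $L$ is analytic for $|t|<1/\rho$. By the identity theorem,
$$f^{(n)}(Y;\beta_0+t)=f^{(n)}(Y;\beta_0)\,e^{L(t)} \tag{2.2}$$
then holds throughout $\overline B_n(\delta)$, for $\delta<1$, whenever this set is connected. This is the case, for example, when $U^{(n)}$ is convex. We follow the source, where S(3.7) and S(3.8) presuppose it, in understanding the neighbourhoods to be such that (2.2) holds on $\overline B_n(\delta)$. An example after the theorem shows that some such convention is necessary.

**Definition 2.3.** *Random vectors $X_n$ are asymptotically normal with expectations $\mu_n$ and variances $\Gamma_n$ if $C_n(X_n-\mu_n)\to N(0,\Gamma)$ in distribution whenever the $C_n$ are linear mappings into a fixed finite-dimensional space with $C_n\Gamma_nC_n^T=\Gamma$ for all large $n$.*

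We end the section with the inequality on which the proof rests. The norm $\|A\|$ of a multilinear form is the supremum of $|A(v_1,\dots,v_k)|$ over unit vectors. Let
$$h(x)=\sum_{k\ge3}k(k-1)x^{k-2}=\frac{2}{(1-x)^3}-2,\qquad 0\le x<1 .$$

**Lemma 2.4.** *Consider a model that is analytic at $\beta_0$, with finite index and positive definite information. Then $\mathrm EZ=0$. Moreover, there is a random variable $\eta\ge0$ with $\mathrm E\eta\le16p\lambda$ such that, almost surely, $L$ is analytic on the ball $|t|<1/\rho$ and satisfies*
$$\|D^2L(t)+\mathrm{Id}\|\le\eta+h(\rho|t|) \tag{2.3}$$
*throughout that ball.*

**Proof.** Consider first a single unit vector $v$, and put $X_k=A_k(v^k)$. For all small real $s$, (ii) gives $\sum|s^kX_k|\le2|s|M$. By (i), $\exp(\sum s^kX_k)$ is then a likelihood ratio, so
$$\mathrm E\exp\Big(\sum_{k\ge 1} s^kX_k\Big)=1 .$$
The integrable majorant $e^{2|s|M}$ allows us to expand the left side termwise in powers of $s$. Taking the logarithm of this series turns moments into cumulants, and the coefficient of $s^k$ gives the Bartlett identity
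$$\mathrm EX_k=-\sum_{m=2}^k\frac1{m!}\sum_{k_1+\dots+k_m=k}\operatorname{cum}(X_{k_1},\dots,X_{k_m}). \tag{2.4}$$
In particular $\mathrm EX_1=0$ and $\mathrm EX_2=-\frac12$ for every unit vector $v$, so $\mathrm EZ=0$ and $2\,\mathrm EA_2=-\mathrm{Id}$. The right side of (2.4) has fewer than $2^{k-1}$ terms, and by (2.1) each has modulus at most $\lambda^{k-2}/2$. This proves the first of the bounds
$$|\mathrm EX_k|\le(2\lambda)^{k-2},\qquad \operatorname{sd}X_k\le\lambda^{k-1},\qquad k\ge2 . \tag{2.5}$$
The second is (2.1) with $m=2$ and $k_1=k_2=k$.

Next let $v_1,\dots,v_k$ be unit vectors, $k\ge 2$. Put $S=\sum\varepsilon_jv_j$, and let "ave" denote the average over all signs $\varepsilon_j=\pm1$. We have the polarization formula
$$A_k(v_1,\dots,v_k)=\frac1{k!}\operatorname{ave}\{\varepsilon_1\cdots\varepsilon_k\,A_k(S^k)\},$$
because only the terms containing each $v_j$ exactly once survive the averaging. Since $|S|\le k$ and $\operatorname{ave}|S|^2=k$,
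$$\operatorname{ave}|S|^k/k!\le k^{k-1}/k!\le e^{k-2}.$$
The last inequality follows by induction from $k=2$, since $(1+1/k)^{k-1}<e$. Both $|\mathrm E(\cdot)|$ and $\operatorname{sd}(\cdot)$ are seminorms, so (2.5) yields
$$|\mathrm EA_k(v_1,\dots,v_k)|\le(2e\lambda)^{k-2},\qquad \operatorname{sd}A_k(v_1,\dots,v_k)\le\lambda(e\lambda)^{k-2}.$$
By the Cauchy–Schwarz inequality, the squared norm of a $k$-linear form is at most the sum of the squares of its $p^k$ coordinates. Hence
$$\|\mathrm EA_k\|\le\rho^{k-2},\qquad \mathrm E\|A_k-\mathrm EA_k\|\le p^{k/2}\lambda(e\lambda)^{k-2}=p\lambda\,(\rho/2)^{k-2}. \tag{2.6}$$

If $\lambda=0$, this shows that $L(t)=Z\cdot t-\frac12|t|^2$ almost surely, and we take $\eta=0$. Otherwise take
$$\eta=\sum_{k\ge2}k(k-1)\,\rho^{2-k}\,\|A_k-\mathrm EA_k\| .$$
By (2.6), $\mathrm E\eta\le p\lambda\sum k(k-1)2^{2-k}=16p\lambda$. Thus $\eta$ is almost surely finite, and $\|A_k\|\le(1+\eta)\rho^{k-2}$ for $k\geq 2$. The series $L$ is therefore analytic for $|t|<1/\rho$ and may be differentiated termwise:
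$$D^2L(t)+\mathrm{Id}=\sum_{k\ge2}k(k-1)(A_k-\mathrm EA_k)(t^{k-2},\cdot,\cdot)+\sum_{k\ge3}k(k-1)(\mathrm EA_k)(t^{k-2},\cdot,\cdot).$$
The first sum has norm at most $\eta$, and the second has norm at most $h(\rho|t|)$. ∎

The identities (2.4) go back to Bartlett (1953), and the polarization formula is classical. The first bound in (2.6) corresponds to S(2.12), and the constant $2e\sqrt p$ is Skovgaard's. The saving lies in the second bound in (2.6), a first-moment estimate that replaces S(2.13), S(2.14) and the tightness lemma.

## 3 The local maximum likelihood estimator

The argument of this section is easily described. By (2.3), the log-likelihood function is strongly concave on a ball whose radius tends to infinity, while its gradient $Z$ at the centre stays bounded in probability. It therefore has a single stationary point in that ball, at a distance $O_p(1)$ from the centre. At such distances the right side of (2.3) tends to zero, which forces the stationary point to be close to $Z$. We first determine the limiting distribution of $Z$.

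**Lemma 3.1.** *Under Conditions 2.2, $Z$ is asymptotically normal with expectation $0$ and variance $\mathrm{Id}$.*

**Proof.** Let $w\in\mathbb R^p$ satisfy $\lambda|w|<1$, and let $\kappa_m$ be the cumulants of $w\cdot Z$. Then $\kappa_1=0$ and $\kappa_2=|w|^2$, while (2.1) gives $|\kappa_m|\le(m-1)!\,\lambda^{m-2}|w|^m$ for $m\ge3$. The equation
$$\mathrm E\,e^{is\,w\cdot Z}=\exp\sum_{m\ge2}\kappa_m(is)^m/m!$$
holds near $s=0$. Its left side is analytic on the real line by (ii), and its right side is analytic for $\lambda|sw|<1$. The equation therefore holds at $s=1$, so
$$\mathrm E\,e^{iw\cdot Z}=\exp\{-\tfrac12|w|^2+\theta\},\qquad|\theta|\le\frac{\lambda|w|^3}{1-\lambda|w|}.$$
If $C_nC_n^T=\Gamma$, take $w=C_n^Ta$ with $a$ fixed. Then $|w|^2=a^T\Gamma a$ is constant and $\theta\to0$. Lévy's continuity theorem gives $C_nZ\to N(0,\Gamma)$. ∎

**Definition 3.2.** *A local maximum likelihood estimator (LMLE) is a measurable choice $\hat\beta_n(\delta)$ of a point at which $f^{(n)}(Y;\cdot)$ attains its maximum over $\overline B_n(\delta)$.*

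**Theorem 3.3** (Skovgaard). *Let Conditions 2.2 hold, and let $\delta>0$ satisfy $(1-\delta)^3>2/3$.*

*(1) With limiting probability one, the likelihood equation has exactly one root in $B_n(\delta)$, and this root is the only maximum point of the likelihood function on $\overline B_n(\delta)$.*

*(2) Every LMLE sequence $\hat\beta_n=\hat\beta_n(\delta)$ is asymptotically normal with expectation $\beta_0$ and variances $(I^{(n)})^{-1}$.*

*(3) For every LMLE sequence,*
$$\|(\hat\beta_n-\beta_0)-(I^{(n)})^{-1}D_1\|_n=O_p(\lambda^{(n)}),$$
*and in particular the left side tends to zero in probability.*

**Proof.** We use the familiar method of localization by concavity, for which see, e.g., Chardon, Lerasle and Mourtada (2024, Lemma 3). The condition on $\delta$ says that $h(\delta)<1$. Put
$$c=\tfrac12\{1-h(\delta)\}>0,\qquad r=\min(d_n,\delta/\rho),\qquad K=\{t:|t|\le\delta/\rho\}.$$
Then $r\to\infty$, and in the $t$-coordinates
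$$\{|t|<r\}\subseteq B_n(\delta)\subseteq\overline B_n(\delta)\subseteq K. \tag{3.1}$$
Let $G$ be the event that $\eta\le c$ and $2|Z|<cr$. Since $\mathrm E|Z|^2=p$, Markov's inequality gives
$$1-\mathrm P(G)\le\frac{16p\lambda}{c}+\frac{4p}{c^2r^2}\to0 . \tag{3.2}$$

On $G$, (2.3) shows that $D^2L\le-c\,\mathrm{Id}$ throughout the convex set $K$. By Taylor's formula,
$$L(t)\le|Z|\,|t|-\tfrac12c|t|^2,\qquad t\in K .$$
Thus $L(t)<0=L(0)$ when $|t|>2|Z|/c$. By compactness, $L$ attains its maximum over $K$ at a point $\hat t$ with
$$|\hat t|\le2|Z|/c<r. \tag{3.3}$$
This point is interior, so $DL(\hat t)=0$. By strict concavity, $K$ contains no other stationary point and no other maximum point. In view of (2.2) and (3.1), this proves (1), and it shows that every LMLE equals $\beta_0+\hat t$ on $G$.

Since $DL(0)=Z$ and $DL(\hat t)=0$, we have on $G$
$$\hat t-Z=\int_0^1\{D^2L(s\hat t)+\mathrm{Id}\}\,\hat t\,ds .$$
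The function $h$ is convex with $h(0)=0$ and $h(\delta)<1$, so $h(x)\le x/\delta$ on $[0,\delta]$. A second use of (2.3) now gives
$$|\hat t-Z|\le\big(\eta+\rho|\hat t|/\delta\big)\,|\hat t| . \tag{3.4}$$
Here $\eta=O_p(\lambda)$ and $\rho=O(\lambda)$, while $|\hat t|=O_p(1)$ by (3.3). This proves (3).

Finally, matrices with $C_nC_n^T=\Gamma$ have constant operator norm, so $C_n(\hat\beta_n-\beta_0)-C_nZ\to0$ in probability by (3). Assertion (2) follows from Lemma 3.1. ∎

Notice that the range of $\delta$, which includes $\delta=1/8$, is the one obtained from S(3.14). The proof has used (2.1) only with $v_1=\dots=v_m$, that is, only for the one-parameter submodels along lines through $\beta_0$. Moreover, the inequalities (3.2)–(3.4) hold for each single model. They show, for instance, that assertion (1) remains true when $p$ varies with $n$, provided that $p\lambda^{(n)}\to0$ and $p/d_n^2\to0$.

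The convention (2.2) belongs to the theorem and not to the method of proof. Let $Y$ be normal with variance one, with mean $\beta$ for $\beta\le3n/2$ and mean $\beta-3n$ otherwise, and take $U^{(n)}=(-n,n)\cup(2n,4n)$. The index at $\beta_0=0$ is zero, so $B_n(\delta)=U^{(n)}$. Whenever $|Y|<n$, the likelihood function has the two maximum points $Y$ and $Y+3n$. For an arbitrary neighbourhood, the proof applies once $U^{(n)}$ is replaced by the component of $U^{(n)}\cap\{\|\beta-\beta_0\|_n<1/\rho_n\}$ that contains $\beta_0$. This replacement preserves condition (C).

The passage from a bound on the second differential to the behaviour of the estimator is well known, and no novelty is claimed for it. Fahrmeir and Kaufmann (1985) argue in this way for generalized linear models. Yuan and Jennrich (1998) and Kuchibhotla (2018, Theorem 2.1) give versions based on inverting the estimating function. Spokoiny (2012) and Geyer (2013) develop likelihood theory from approximately quadratic log-likelihood functions without assuming independence. None of these results starts from the index, so applying them here would first require an estimate such as Lemma 2.4. The closest precursor of (2.3) is S(3.14). In the source it is derived from S(2.12) and S(2.13) and serves only to prove uniqueness, whereas (2.3) comes directly from the definitions and also gives existence, localization and the linear approximation.
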